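# LIMITS TO THE SMOOTHNESS OF $L^2$ CONTROL SYSTEMS GOVERNED BY QUASI-LINEAR ELLIPTIC EQUATIONS OF GROWTH $p>2$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Gong and Fei mollify the coefficients of a quasi-linear elliptic equation and differentiate the control-to-state map on $L^2$. We show that very little more than one derivative is available. On a convex domain of dimension $n\ge3$, for every equation of their class with growth exponent $p>2$, the modulus of continuity of the derivative lies between two negative powers of $|\log s|$ on every ball of $L^2$. In particular, the derivative is nowhere Hölder continuous. For $n\ge2$ and $p>2$ we also give an equation of the class whose mollified map is not Gateaux differentiable at a control which misses $L^2$ only by a power of a logarithm.

**KEY WORDS AND PHRASES:** Optimal control, Quasi-linear equation, Control-to-state map, Lavrentiev gap.

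**2020 AMS SUBJECT CLASSIFICATION CODES:** 49K20, 49J50, 35J62.

## 1. INTRODUCTION

Throughout, $\Omega\subset R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, and $p>2$. The state equation is

$$-\sum_{i=1}^n\big(a_i(y_{x_i})\big)_{x_i}=u\quad\text{in }\Omega,\qquad y=0\quad\text{on }\Gamma,\tag{1.1}$$

where, for some positive constants $c,C,\eta$,

$$a_i(s)s\ge c|s|^p-C,\tag{1.2}$$

$$\eta\le\dot a_i(s)\le C(1+|s|)^{p-2}.\tag{1.3}$$

These are the hypotheses of Gong and Fei [1], with the sign of the additive constant in (1.2) corrected. Their $a_i$ are locally Lipschitz, and they replace them by $a_i^\epsilon=a_i*\rho_\epsilon$, where $\rho\ge0$ is an even mollifier supported in $[-1,1]$. For fixed $\epsilon$ the new coefficients are $C^\infty$ and satisfy (1.2), (1.3) and

$$|\ddot a_i(s)|\le C(1+|s|)^{p-2}.\tag{1.4}$$

We therefore assume that $a_i\in C^\infty(R)$ satisfy (1.2)–(1.4), and we normalize $a_i(0)=0$. The polynomial $a_i(s)=s+s^3$ is also an example.

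For $u\in W^{-1,p'}(\Omega)$ let $\Theta(u)\in W_0^{1,p}(\Omega)$ be the solution of (1.1). We write $\|\cdot\|$ for the norm of $L^2$ and of operators on $L^2$. The model control problem is

$$(ocp)\qquad\min_{u\in L^2(\Omega)}J(u)=\tfrac12\|\Theta(u)-y_d\|^2+\tfrac12\|u\|^2 .$$

Casas and Fernández [2] studied Gateaux differentiability of $\Theta$ when ellipticity and growth are given by the same power. Theorem 3.4 of [1] asserts it on $L^2(\Omega)$ under (1.2) and (1.3), together with uniqueness for the linearized equation. Casas and Tröltzsch [3] obtained second order conditions when the coefficient depends on $y$ and not on $\nabla y$. Clason, Nhu and Rösch [4] treated a nonsmooth coefficient of this kind together with a globally Lipschitz gradient term. Second order conditions and the usual analysis of gradient methods need more than one derivative, but we know of no earlier bound, upper or lower, for

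$$\omega_B(s)=\sup\{\|\Theta'(u_1)-\Theta'(u_2)\|:\ u_1,u_2\in B,\ \|u_1-u_2\|\le s\}$$

when $p>2$ and $B$ is an open ball of $L^2(\Omega)$.

Our main result (Theorem 3.4) is that, for convex $\Omega$, $n\ge3$, every ball $B$ and all small $s$,

$$c|\log s|^{-\kappa_2}\le\omega_B(s)\le C|\log s|^{-\kappa_1},\tag{1.5}$$

$$\kappa_1=\frac{2}{(p-2)(n+2)},\qquad\kappa_2=\frac1{n-2}\Big(112+\frac{32}{p-2}\Big).$$

For fixed $p$ both exponents are of order $1/n$. We do not determine the best one. The lower bound holds for all admissible coefficients, however smooth, and Theorem 3.3 extends it to the nondegenerate $p$-Laplacian. It is false for $n=2$ and for $p=2$. Theorem 3.5 shows, for $n\ge2$, that $L^2$ cannot be replaced by any $L^r$, $r<2$, in either assertion of [1, Theorem 3.4].

The construction uses a state whose linearized equation contains a highly conducting wire, broken near a Cantor set. An exponentially small change of the control closes the breaks. Pairing a potential with a divergence free field is Zhikov's method for weighted Sobolev spaces [5], and its Cantor version is due to Balci, Diening and Surnachev [6]. In those works the weight is chosen freely. Here it has to be produced by a given equation from a control with small $L^2$ norm. We prescribe the gradient of the state by sawtooth functions, as in Alberti [7].

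## 2. THE UPPER BOUND FOR THE DERIVATIVE OF $\Theta$

In this section $\Omega$ is convex, $B$ is a ball of $L^2(\Omega)$, and constants are uniform for $f\in B$. Put

$$y=\Theta(f),\qquad\theta=\operatorname{diag}(\dot a_i(y_{x_i})),\qquad A(\xi)=(a_i(\xi_i))_i=\nabla F(\xi),\quad F(0)=0 .$$

Testing (1.1) gives $\|\nabla y\|_p\le C$ and $\|\nabla\Theta(f_1)-\nabla\Theta(f_2)\|\le C\|f_1-f_2\|$.

**LEMMA 2.1.** Let $\gamma=2(p-2)/p$. There is a nonnegative $v\in H^1(R^n)$ with $\|v\|_{H^1}\le C$ such that $v\ge1$ and $|\theta|\le v^\gamma$ in $\Omega$.

**PROOF.** Let $V_i(s)=\int_0^s\sqrt{\dot a_i}$. We first show

$$\sum_i\|\nabla V_i(y_{x_i})\|^2\le n\|f\|^2/\eta,\tag{2.1}$$

by a variant of the classical integration by parts on convex domains [8].

Suppose that $\Omega$ is smooth and uniformly convex, $f$ is smooth and the $\dot a_i$ are bounded. Then $y\in C^\infty(\overline\Omega)$ [9, Theorem 2.8]. With $\nu$ the outer normal and $A=A(\nabla y)$,

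$$-\int_\Omega f\Delta y=\sum_i\int_\Omega\dot a_i(y_{x_i})|\nabla y_{x_i}|^2+\int_\Gamma\big(A\cdot\nu\,\Delta y-D^2y\,A\cdot\nu\big).$$

Let $S=\nabla_\Gamma\nu\ge0$. Since $\nabla y=y_\nu\nu$ on $\Gamma$, the boundary integrand equals $y_\nu A\cdot\nu\operatorname{tr}S-A\cdot\nabla_\Gamma y_\nu$. The field $P=\int_0^{y_\nu}A(s\nu)ds$ satisfies $P\cdot\nu=F(\nabla y)$ and

$$\operatorname{div}_\Gamma P=A\cdot\nabla_\Gamma y_\nu+\int_0^{y_\nu}s\operatorname{tr}(DA(s\nu)S)\,ds\ge A\cdot\nabla_\Gamma y_\nu .$$

As $\int_\Gamma\operatorname{div}_\Gamma P=\int_\Gamma P\cdot\nu\operatorname{tr}S$, the boundary integral is at least

$$\int_\Gamma(A\cdot\nabla y-F(\nabla y))\operatorname{tr}S\ge0 .$$

So the left side of (2.1) lies between $\eta\|D^2y\|^2$ and $\sqrt n\|f\|\|D^2y\|$, which gives (2.1).

In general, exhaust $\Omega$ by smooth uniformly convex domains and approximate $f$ in $L^2$ by smooth functions. Replace $\dot a_i$ by $\chi_k\dot a_i+(1-\chi_k)\eta$, with cutoffs $\chi_k\uparrow1$. The solutions, extended by zero, are bounded in $H_0^1\cap H^2_{loc}$, so a subsequence converges weakly, with gradients converging a.e. By minimality and Fatou's lemma, the energy $\int F(\nabla\cdot)-f\,\cdot$ of the limit does not exceed that of any $\phi\in C_0^\infty(\Omega)$. Hence the limit is $y$, and (2.1) follows by weak lower semicontinuity.

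By (1.3), $|V_i(s)|\le C(1+|s|)^{p/2}$, so $\|V_i(y_{x_i})\|_{H^1}\le C$. Also $|a_i(s)|\le C(1+|s|)^{(p-2)/2}|V_i(s)|$, so (1.2) gives $(1+|s|)^{p/2}\le C(1+|V_i(s)|)$. Take for $v$ a nonnegative extension of $C(1+\sum_i|V_i(y_{x_i})|)$. ∎

Let $W$ be the Hilbert space of all $z\in H_0^1(\Omega)$ with $\|z\|_\theta^2=\int\theta\nabla z\cdot\nabla z<\infty$. Density theorems are known for weakly differentiable scalar weights [10]. For the next lemma a weakly differentiable majorant is enough.

**LEMMA 2.2.** $C_0^\infty(\Omega)$ is dense in $W$. Hence, for $g\in L^2(\Omega)$, the equation

$$-\operatorname{div}(\theta\nabla z)=g\tag{2.2}$$

has exactly one distributional solution $z=T_fg$ in $W$.

**PROOF.** Fix $r$ with $\max(1,\gamma)<r<2$. Let $v^*=(\mathcal Mv^r)^{1/r}$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The map $v\mapsto v^*$ is sublinear, commutes with translations and is bounded on $L^2$. Difference quotients then give $v^*\in H^1$, as in Kinnunen [11].

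By truncation it suffices to approximate bounded $z\in W$. For $\zeta=\min(1,(v^*/M-1)^+)$ we have $\int|\theta||\nabla\zeta|^2\le CM^{r-2}$, so $z(1-\zeta)\to z$ in $W$ as $M\to\infty$. We may thus assume $z=0$ on $\{v^*\ge2M\}$.

Extend $z$ and $\theta$ by zero. After a partition of unity, the Lipschitz property of $\Gamma$ provides a shifted mollifier $\varphi\ge0$ with $z*\varphi_t\in C_0^\infty(\Omega)$ for small $t$. Jensen's inequality gives

$$\|z*\varphi_t\|_\theta^2\le C\int(\mathcal M|\theta|)|\nabla z|^2\le CM^r\|\nabla z\|^2 .$$

So $z*\varphi_t\rightharpoonup z$ in $W$, which proves density. The Riesz representation theorem gives the rest. ∎

**THEOREM 2.3.** For convex $\Omega$, the map $\Theta:L^2\to L^2$ is continuously Fréchet differentiable, with $\Theta'(f)=T_f$. For small $s$,

$$\omega_B(s)\le C|\log s|^{-\kappa_1}\quad(n\ge3),\qquad\omega_B(s)\le C\exp(-c|\log s|^{2/p})\quad(n=2).$$

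**PROOF. STEP 1.** *$T_f$ is the Gateaux derivative.* Put

$$z^t=\frac{\Theta(f+tg)-y}{t},\qquad\theta^t=\int_0^1DA(\nabla y+rt\nabla z^t)\,dr .$$

Then $-\operatorname{div}(\theta^t\nabla z^t)=g$ and $\int\theta^t\nabla z^t\cdot\nabla z^t\le C\|g\|^2$. As $t\to0$, $\theta^t$ is bounded in $L^{p/(p-2)}$ and tends to $\theta$ in measure. Hence $\sqrt{\theta^t}\to\sqrt\theta$ in $L^2$.

If $z^t\rightharpoonup z$ in $H_0^1$ along a sequence, it follows that $\sqrt{\theta^t}\nabla z^t\rightharpoonup\sqrt\theta\nabla z$ in $L^2$ and $\theta^t\nabla z^t\rightharpoonup\theta\nabla z$ in $L^1$. So $z\in W$ solves (2.2), and $z^t\to T_fg$ in $L^2$.

**STEP 2.** *Truncation.* For large $K$, let $\theta^K$ be $\theta$ with its entries cut off at $K$, and let $T_f^K$ be the corresponding solution operator. Since

$$(g,T_fg)=\max_{\phi\in W}\big(2(g,\phi)-\|\phi\|_\theta^2\big),$$

the symmetric operator $D=T_f^K-T_f$ is nonnegative.

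Let $|g|\le1$ and $z=T_f^Kg$. Stampacchia's estimate uses only the lower bound $\eta$, and it gives $|z|\le C$. Put $M=K^{1/\gamma}/2$ and $\zeta=\min(1,(v/M-1)^+)$. Then $\theta=\theta^K$ on $\{\zeta<1\}$, and the choice $\phi=z(1-\zeta)$ gives

$$(g,Dg)\le\|z\zeta\|_{\theta^K}^2=\int gz\zeta^2+\int z^2\theta^K\nabla\zeta\cdot\nabla\zeta\le CKM^{-2}\le CK^{-2/(p-2)}.$$

By the Cauchy–Schwarz inequality for this form, $\|D\|_{L^\infty\to L^1}\le CK^{-2/(p-2)}$. For $n\ge3$, Sobolev's inequality bounds $D:L^{2n/(n+2)}\to L^{2n/(n-2)}$ uniformly. The Riesz–Thorin theorem yields

$$\|T_f^K-T_f\|\le CK^{-2\kappa_1}\qquad(n\ge3).\tag{2.3}$$

**STEP 3.** *Bounded coefficients.* We follow Meyers [12] and keep track of $K$. With the Dirichlet Laplacian, $\Pi=\nabla\Delta^{-1}\operatorname{div}$ has norm one on $L^2$. It is bounded on $L^3$ in any bounded Lipschitz domain [13]. By interpolation its norm on $L^q$ is at most $1+C(q-2)$ for $2\le q\le3$.

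Write $g=\operatorname{div}G$ with $\|G\|_{H^1}\le C\|g\|$. If $\vartheta$ is diagonal with entries in $[\eta,K]$, the equation $-\operatorname{div}(\vartheta\nabla z)=g$ reads

$$\nabla z=\Pi\big((I-\vartheta/K)\nabla z\big)-K^{-1}\Pi G .$$

Define $q$ by $1-2/q=c_1/K$ with $c_1$ small. The right side is then a contraction of $L^q$ with ratio at most $1-\eta/(2K)$, so $\|\nabla z\|_q\le C\|g\|$. By Hölder's inequality, the solution operators of two such coefficients differ in norm by at most

$$C\|\vartheta_1-\vartheta_2\|_{q/(q-2)}\le CK\|\vartheta_1-\vartheta_2\|_1^{c_1/K}.\tag{2.4}$$

**STEP 4.** Let $f_1,f_2\in B$ with $\|f_1-f_2\|\le s$, and denote their states and coefficient matrices by $y_1,y_2$ and $\theta_1,\theta_2$. The $L^2$ and $L^p$ bounds give $\|\nabla(y_1-y_2)\|_{p/2}\le Cs^c$. By (1.4) and Hölder's inequality, $\|\theta_1-\theta_2\|_1\le Cs^c$. Hence

$$\|T_{f_1}^K-T_{f_2}^K\|\le CKs^{c/K}.$$

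For $n\ge3$ use (2.3) and take $K=|\log s|^{1/2}$.

For $n=2$, Trudinger's inequality for $v$ gives $|\{|\theta|>K\}|\le C\exp(-cK^{p/(p-2)})$. By (2.4),

$$\|T_f^K-T_f^{2K}\|\le CK\exp(-cK^{2/(p-2)}).$$

Sum over $K,2K,4K,\dots$, identifying the limit as $T_f$ by Step 2, and take $K=|\log s|^{(p-2)/p}$.

In both cases the Gateaux derivative is continuous in norm, so $\Theta$ is $C^1$. ∎

For $p=2$ no truncation is needed, and (2.4) shows that $\Theta'$ is Hölder continuous.

## 3. THE LOWER BOUND FOR THE DERIVATIVE OF $\Theta$

Now $\Omega$ need not be convex. We allow any equation $-\operatorname{div}A(\nabla y)=u$ in which $A=\nabla F$ is smooth, $F(0)=0$, $A(0)=0$, $F(\xi)\ge c|\xi|^p-C$, and

$$\eta_0|\zeta|^2+\dot\alpha(\xi_1)\zeta_1^2\le DA(\xi)\zeta\cdot\zeta\le C(1+|\xi|)^{p-2}|\zeta|^2 .\tag{3.1}$$

Here $\eta_0>0$, and $\alpha\in C^1(R)$ is nondecreasing, vanishes at $0$ and satisfies (1.2). For (1.1) take $\alpha=a_1/2$. For $A(\xi)=(1+|\xi|^2)^{(p-2)/2}\xi$ take $\dot\alpha=|s|^{p-2}/2$.

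The construction has three parameters: an integer $m\ge2$, a number $0<\delta\le1/12$, and $N\in\{1,2,\dots,\infty\}$. Until $\delta$ is fixed, constants are independent of $\delta$ unless written $C_\delta$. They never depend on $N$. We put $Q=(-4,4)^n$ and $x'=(x_3,\dots,x_n)$. For $n=2$ all factors depending on $x'$ are omitted.

### 3.1 THE CONSTRUCTION OF THE STATE

**The Cantor set.** Let $\mathcal D=\{\lceil2^{k/m}\rceil:k=0,1,\dots\}$. Let $E\subset[0,1]$ be the set of sums $\sum_{i\in\mathcal D}e_i2^{-i}$ with $e_i\in\{0,1\}$, and let $\mu$ be the law of this sum for independent fair digits. We have $\#(\mathcal D\cap[1,j])=m\log_2j+O(1)$. So, for $j\ge1$, the set $E$ is covered by at most $Cj^m$ intervals of length $2^{-j}$, and

$$\mu(I)\le Cj^{-m}\quad\text{for every interval with }|I|\le2^{-j}.\tag{3.2}$$

Put $d=\operatorname{dist}(\cdot,E)$. The maximal dyadic intervals $I\subset[-2,3]$ with $|I|\le\min(\frac12,\operatorname{dist}(I,E))$ tile $[-2,3]\setminus E$. Let $\mathcal W_j$ consist of those of length $2^{-j}$. On them $2^{-j}\le d\le6\cdot2^{-j}$, and so $\#\mathcal W_j\le Cj^m$.

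For finite $N$, let $G_N$ be the part of $[-2,3]$ not covered by $\mathcal W_1,\dots,\mathcal W_N$. On it $d\le2^{1-N}$, and so $|G_N|\le CN^m2^{-N}$.

**The slopes.** Put

$$w_j=6\delta2^{-j}j^{-m-2},\qquad h_j=\delta^{-2}j^{2m+4}.$$

Choose $M_j$ comparable to $h_j^{1/(p-2)}$, so large that $M_j>1+|\alpha(\pm1)|$ and

$$|\alpha(s)|\ge2h_j|s|\quad\text{for }|s|\ge M_j.\tag{3.3}$$

Let $s_j^+$ and $s_j^-$ minimize $\alpha(s)-h_js$ on $[1,\infty)$ and on $[-M_j,\infty)$ respectively. This function is at least $h_jM_j$ for $s\ge M_j$, exceeds $-h_jM_j$ for $s>-1$, and is at most $-h_jM_j$ at $s=-M_j$. Therefore $1\le\pm s_j^\pm\le M_j$, and

$$\alpha(s_j^\pm+\xi)-\alpha(s_j^\pm)\ge h_j\xi\quad\text{for all }\xi\ge0.\tag{3.4}$$

**The state.** Mollifying a tent function with slopes $s_j^\pm$ gives $P_j\in C_0^\infty(0,1)$ such that $\dot P_j\in\{s_j^+,s_j^-\}$ outside a set of measure at most $1/h_j$, and

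$$|P_j|,\ |\dot P_j|\le M_j,\qquad|\ddot P_j|\le CM_jh_j .$$

Extend $P_j$ with period one. Let $\ell_j$ be the power of two in $(w_j/(2h_j),\,w_j/h_j]$. Take a smooth cutoff $\beta_j$ equal to one on $[-w_j,w_j]$, vanishing for $|x_2|\ge w_j+\ell_j$, with $|\beta_j^{(i)}|\le C\ell_j^{-i}$ for $i\le2$. For $I\in\mathcal W_j$ the function

$$Y_I=1_I(x_1)\,\ell_jP_j(x_1/\ell_j)\,\beta_j(x_2)$$

is smooth and supported in $I\times[-2w_j,2w_j]\subset I\times[-2^{-j},2^{-j}]$. Take $\chi_1\in C_0^\infty((-2,2)^{n-2})$ equal to one on $[-1,1]^{n-2}$, and define

$$y_N=\chi_1(x')\sum_{j\le N}\sum_{I\in\mathcal W_j}Y_I,\qquad f_N=-\operatorname{div}A(\nabla y_N).$$

The summands have disjoint supports. Those of level $j$ occupy measure at most

$$Cj^m2^{-j}w_j\le C\delta4^{-j}j^{-2}.\tag{3.5}$$

There $|\nabla y_N|\le CM_j$ and $|D^2y_N|\le CM_jh_j^2/w_j$. Consequently

$$|f_N|\le CM_jh_j^3/w_j\le C_\delta2^jj^L,\qquad L=(m+2)\Big(7+\frac2{p-2}\Big).$$

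It follows that $y_\infty\in W_0^{1,p}(Q)$, that $f_N\to f_\infty$ in $L^r$ for every $r<2$, and that

$$\|f_N\|^2\le C_\delta N^{2L-1}\quad(N<\infty),\qquad\int\frac{f_\infty^2}{\log^{2L}(e+|f_\infty|)}<\infty.\tag{3.6}$$

### 3.2 THE ESTIMATES OF THE DIFFERENCE QUOTIENT

Let $r=\min(1,\max(d,2^{-N}))$ and $w(x_1)=\delta r(\log_2(8/r))^{-m-2}$, with $w=0$ where $r=0$. This function is Lipschitz, and constant outside $(-1,2)$. We have

$$cw_j\le w\le w_j,\qquad|\dot w|\le C2^jw_j\tag{3.7}$$

on the intervals of $\mathcal W_j$, $j\le N$, and also on $G_N$ with $j=N$.

Take nonnegative $\psi\in C_0^\infty(-1,1)$ and $\chi_2\in C_0^\infty((-\frac12,\frac12)^{n-2})$, both of integral one. Take $\chi_0\in C_0^\infty(-2,3)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[-1,2]$. Put

$$b=\chi_0(x_1)\chi_2(x')\frac{\psi(x_2/w)}w\Big(1,\frac{x_2\dot w}w,0,\dots,0\Big),\qquad g=-\dot\chi_0(x_1)\chi_2(x')\frac{\psi(x_2/w)}w .$$

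Then $g\in C_0^\infty(Q)$ does not depend on $N$, $b_1\ge0$, and

$$\int g\phi=\int b\cdot\nabla\phi\quad\text{for all }\phi\in W^{1,p}(Q).\tag{3.8}$$

Indeed, for smooth $\phi$ the substitution $x_2=\sigma w(x_1)$ turns the right side into $\int\chi_0\chi_2\psi(\sigma)\frac d{dx_1}\phi(x_1,\sigma w,x')$, and we integrate by parts. By (3.5) and (3.7), $b\in L^{p'}$ even for $N=\infty$, since $p'<2$. So (3.8) follows by density.

In the next two lemmas $\Omega\supset Q$, and $y\in W_0^{1,p}(\Omega)$ is any function with $\nabla y=\nabla y_N$ in $Q$. We put

$$f=-\operatorname{div}A(\nabla y),\qquad z^t=\frac{\Theta(f+tg)-y}t,\qquad R(t)=\int gz^t .$$

The constants depend neither on $\Omega$ nor on $y$.

**LEMMA 3.1.** For all $t>0$,

$$R(t)\le C\delta+2M_N|G_N|/t .$$

For $N=\infty$ the last term is absent.

**PROOF.** Write $z=z^t$. Let $X$ be the set where $x_1\in G_N$ and $tz_{x_1}<M_N$; it is empty for $N=\infty$. On $\{b\ne0\}$ define a weight $H$ as follows:

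- $H=h_j$ at points above $\mathcal W_j$, $j\le N$, where $y_{x_1}=s_j^\pm$;
- $H=h_N$ at points above $G_N$ which are not in $X$.

Put $H=0$ everywhere else. Test the difference of the two equations with $z$. By (3.1), (3.3) and (3.4),

$$R(t)\ge\int\eta_0|\nabla z|^2+\frac{\alpha(y_{x_1}+tz_{x_1})-\alpha(y_{x_1})}t\,z_{x_1}\ \ge\int\eta_0|\nabla z|^2+H(z_{x_1}^+)^2 .$$

Above $\mathcal W_j$ we have $b_1\le C/w_j$ and $|b_2|\le C2^j$. The measure of $\{b\ne0\}$ there is bounded by (3.5). On this set $y_{x_1}=\dot P_j(x_1/\ell_j)$, so the part where $H=0$ obeys the same bound divided by $h_j$. The set above $G_N$ obeys the bounds of level $N$. Thus

$$\int_{Q\setminus X}\frac{b_1^2}{\eta_0+H}+\int_Q\frac{b_2^2}{\eta_0}\le C\sum_j\frac{\delta}{4^jj^2}\Big(\frac1{w_j^2h_j}+4^j\Big)\le C\delta.\tag{3.9}$$

Also $\int_Xb_1z_{x_1}\le M_N|G_N|/t$, because $\int b_1\,dx_2dx'\le1$. By (3.8), $b_1\ge0$ and the Cauchy–Schwarz inequality,

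$$R(t)\le M_N|G_N|/t+\sqrt{C\delta R(t)},$$

which gives the claim. ∎

For the opposite estimate put $\mathcal E(\xi,\zeta)=F(\xi+\zeta)-F(\xi)-A(\xi)\cdot\zeta\ge0$. For $t\ne0$ and every $\phi\in W_0^{1,p}(\Omega)$,

$$R(t)\ge\int g\phi-t^{-2}\int\mathcal E(\nabla y,t\nabla\phi),\tag{3.10}$$

since $z^t$ maximizes the right side. For $k\ge1$ define

$$Z_k(x_1,x_2)=\frac1{2\sigma}\int_{x_1-\sigma}^{x_1+\sigma}\mu((-\infty,s])\,ds,\qquad\sigma=\max(|x_2|,2^{-k}).$$

Then $0\le Z_k\le1$, and differentiation gives

$$\partial_1Z_k\ge0,\qquad|\nabla Z_k|\le\mu([x_1-\sigma,x_1+\sigma])/\sigma .$$

In particular $\nabla Z_k=0$ on the support of every $Y_I$ of level $j\le k$. On the support of $g$, the function $Z_k$ is $0$ for $x_1\le-1$ and $1$ for $x_1\ge2$. Hence $\int gZ_k=1$.

Since $\int\mu([x_1-\sigma,x_1+\sigma])dx_1=2\sigma$, a dyadic decomposition in $x_2$ and (3.2) give $\int_Q|\nabla Z_k|^q\le C\sum_{j\le k}2^{-j}(2^jj^{-m})^{q-1}$ for $q=2,p$. We obtain

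$$|\nabla Z_k|\le C2^kk^{-m},\qquad\int_Q|\nabla Z_k|^2\le C,\qquad\int_Q|\nabla Z_k|^p\le C2^{k(p-2)}k^{-m(p-1)}.\tag{3.11}$$

**LEMMA 3.2.** There is $c_0>0$, independent of $\delta$ and $N$, such that $\liminf_{t\to0}R(t)\ge c_0$ whenever $N<\infty$.

**PROOF.** Fix $\chi\in C_0^\infty(Q)$ equal to one on $[-3,3]^n$, and take $\phi=\lambda\chi Z_N$ in (3.10). We have $\nabla\phi=0$ a.e. where $\nabla y\ne0$, and $\mathcal E(0,\zeta)\le C(|\zeta|^2+|\zeta|^p)$. By (3.11) the lower limit is at least $\lambda-C\lambda^2$. Choose $\lambda>0$ small. ∎

### 3.3 THE LOWER BOUND IN $L^2(\Omega)$

**THEOREM 3.3.** Let $n\ge3$, and let $A$ be as at the beginning of this section. Let $B$ be an open ball of $L^2(\Omega)$ on which $\Theta:L^2\to L^2$ is Gateaux differentiable. Suppose that $\Omega$ is convex or that $0\in B$. Then there is $c>0$ such that, for all large $N$, we can find $u_N,\ u_N+v_N\in B$ with $0<\|v_N\|\le2^{-N/2}$ and

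$$\|\Theta(u_N+v_N)-\Theta(u_N)-\Theta'(u_N)v_N\|\ge cN^{-\kappa_2}\|v_N\|.\tag{3.12}$$

Consequently $\omega_B(s)\ge c|\log s|^{-\kappa_2}$ for all small $s$, with a possibly smaller $c$.

**PROOF. STEP 1.** *Some $u_0\in B$ has a state $y_0$ which is constant near a point.* If $0\in B$, take $u_0=0$.

If $\Omega$ is convex, take $u\in B\cap C_0^\infty(\Omega)$. By the Main Theorem of Bousquet and Brasco [9], a minimizer of $\int F(\nabla y)-uy$ with zero boundary values is Lipschitz when the domain is bounded and convex, $F$ is uniformly convex and $u$ is bounded. So $y=\Theta(u)$ is Lipschitz. It is then smooth in $\Omega$ by the De Giorgi and Schauder theorems.

Assume $0\in\Omega$. With $\chi$ as in Lemma 3.2, put

$$y_0=y-\chi(x/r)(y-y(0)).$$

On $rQ$ we have $|\nabla y_0|\le C$ and $|D^2y_0|\le C/r$. So the control changes by $O(r^{n/2-1})$ in $L^2$, and it stays in $B$ for small $r$. In either case we may assume that $y_0$ is constant near $0\in\Omega$.

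**STEP 2.** *Rescaling.* Take $m=2$, so that $\kappa_2=4L/(n-2)$. Fix $\delta$ so that the term $C\delta$ of Lemma 3.1 is at most $c_0/4$. Put

$$\tau=N^{-2L/(n-2)},\qquad u_N=u_0+\tau^{-1}f_N(x/\tau),\qquad g_N=\tau^{-1}g(x/\tau).$$

For large $N$ the state of $u_N$ is $y_0+\tau y_N(x/\tau)$. By (3.6),

$$\|u_N-u_0\|^2=\tau^{n-2}\|f_N\|^2\le C/N,\qquad\|g_N\|^2=\tau^{n-2}\|g\|^2\to0 .$$

The change of variables $y(x)=\tau\hat y(x/\tau)$ preserves gradients. It brings us to the setting of Section 3.2 on the domain $\Omega/\tau$, and

$$t^{-1}\big(g_N,\Theta(u_N+tg_N)-\Theta(u_N)\big)=\tau^nR(t).$$

**STEP 3.** Lemma 3.2 gives $(g_N,\Theta'(u_N)g_N)\ge c_0\tau^n$. Let $t_N=2^{-N/2}$. Since $M_N$ grows polynomially and $|G_N|\le CN^22^{-N}$, Lemma 3.1 gives $R(t_N)\le c_0/2$ for large $N$.

Take $v_N=t_Ng_N$. Pairing the remainder in (3.12) with $g_N$ shows that its norm is at least

$$\frac{c_0t_N\tau^n}{2\|g_N\|}=\frac{c_0\tau^2}{2\|g\|^2}\|v_N\| .$$

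As $\tau^2=N^{-\kappa_2}$, this is (3.12). The mean value inequality gives $\omega_B(2^{-N/2})\ge cN^{-\kappa_2}$, and $\omega_B$ is nondecreasing. ∎

**THEOREM 3.4.** Let $\Omega$ be convex, $n\ge3$ and $p>2$. Let $a_i\in C^\infty(R)$ satisfy (1.2)–(1.4). Then $\Theta$ is $C^1$ on $L^2(\Omega)$, and:

1) The estimate (1.5) holds on every ball $B$. In particular $\Theta'$ is Hölder continuous on no ball.

2) For $u$ in a residual subset of $L^2(\Omega)$, there is no $\beta>0$ with $\|\Theta(u+v)-\Theta(u)-\Theta'(u)v\|=O(\|v\|^{1+\beta})$ as $v\to0$.

3) For $y_d$ in a residual subset of $L^2(\Omega)$, the gradient of the cost $J$ of $(ocp)$ is Hölder continuous on no ball.

**PROOF.** Theorems 2.3 and 3.3 give the $C^1$ property and 1).

For 2), fix an integer $l\ge1$. The set of $u$ at which the remainder is at most $l\|v\|^{1+1/l}$ for all $\|v\|\le1/l$ is closed. By (3.12) it contains no ball. Take the union over $l$.

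For 3), note that $\nabla J(u)=\Theta'(u)(\Theta(u)-y_d)+u$, since $\Theta'(u)$ is symmetric. Fix $B$ and $l$. The set of $y_d$ for which $\nabla J$ is Hölder continuous on $B$, with exponent $1/l$ and constant $l$, is closed. If it contained a ball, subtracting the gradients for two targets would show that $\Theta'$ is Hölder continuous on $B$, contrary to 1). Take the union over $l$ and over a countable base of balls. ∎

### 3.4 THE CONTROLS OUTSIDE $L^2(\Omega)$

Define a locally Lipschitz function $a$ by

$$a(0)=0,\qquad\dot a(s)=1+|s|^{p-2}1_\Sigma(s),\qquad\Sigma=\bigcup_{l\ge1}\big([4^l,2\cdot4^l]\cup[-4^l,-4^l/2]\big).$$

It satisfies (1.2) and (1.3), so it belongs to the class of [1].

**THEOREM 3.5.** Let $\Omega$ be a bounded Lipschitz domain, $n\ge2$ and $p>2$. Each of the following occurs at some $f\in W^{-1,p'}(\Omega)$ with $\int f^2\log^{-\kappa}(e+|f|)<\infty$, where $\kappa$ depends only on $p$.

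1) For any smooth $a_i$ satisfying (1.2) and (1.3), the linearized equation (2.2) at $f$ has more than one solution in $W$.

2) For $a_1=\dots=a_n=a^\epsilon$, with any $0<\epsilon\le1$, there is $g\in C_0^\infty(\Omega)$ such that $R(t)=t^{-1}\int g\,(\Theta(f+tg)-\Theta(f))$ satisfies

$$\sup_{t>0}R(t)<\liminf_{t\uparrow0}R(t).$$

Thus $\Theta$ is not Gateaux differentiable at $f$, even in the sense of distributions.

**PROOF.** After a translation and dilation, $\Omega\supset Q$. We take $N=\infty$, $y=y_\infty$ and $f=f_\infty$. The integrability of $f$ is (3.6).

**STEP 1.** *Proof of 1).* Take $m=2$. By (3.4), $\dot\alpha(s_j^\pm)\ge h_j$. So (3.8) and (3.9) give

$$\Big|\int g\phi\Big|\le\sqrt{C\delta}\,\|\phi\|_\theta\quad\text{for }\phi\in C_0^\infty(\Omega).$$

Let $Z$ be a weak $H_0^1$ limit point of $\chi Z_k$. Its gradient vanishes a.e. where $\nabla y\ne0$, so $\|Z\|_\theta\le C$, while $\int gZ=1$. For small $\delta$, therefore, $C_0^\infty(\Omega)$ is not dense in $W$. Any element of its orthogonal complement solves the homogeneous equation.

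**STEP 2.** *The slopes for 2).* Let $M=4^l$, $l\ge1$, and $s=\pm M$. We claim that, for $\xi\ge0$,

$$a^\epsilon(s+\xi)-a^\epsilon(s)\ge cM^{p-2}\xi,\qquad a^\epsilon(s)-a^\epsilon(s-\xi)\le C(M^{p-2}+\xi+\xi^{p-1}).\tag{3.13}$$

Since $[s,s+M/2]\subset\Sigma$ and $\rho$ is even, $\dot a^\epsilon\ge\frac12(M/2)^{p-2}$ on $[s,s+M/4]$. This gives the first inequality for $\xi\le M/4$. Monotonicity extends it to $\xi\le CM$, and (1.2), (1.3) give it for larger $\xi$. The second holds for $\xi\le M/4$ because $(s-M/2,s)$ does not meet $\Sigma$. For larger $\xi$ it follows from (1.3).

In Section 3.1 we may therefore take $M_j$ to be a sufficiently large power of $4$ comparable to $h_j^{1/(p-2)}$, and $s_j^\pm=\pm M_j$. Properties (3.3) and (3.4) still hold. Fix $m\ge2$ with $m>3(p-2)$. Lemma 3.1 gives $R(t)\le C\delta$ for all $t>0$.

**STEP 3.** *Negative $t$.* Let $k$ be the largest integer with $2^{-k}k^{m+3}\ge|t|$. Then $|t|$ is comparable to $2^{-k}k^{m+3}$, and $k\to\infty$ as $t\uparrow0$. Use (3.10) with

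$$\phi=\lambda\chi_3(x_1,x_2)\chi_4(x')Z_k,\qquad0<\lambda\le1 .$$

Here $\chi_3\in C_0^\infty((-4,4)^2)$ equals one on $[-3,3]^2$, and $0\le\chi_4\in C_0^\infty((-1,1)^{n-2})$ equals one on $[-\frac12,\frac12]^{n-2}$. Then $\int g\phi=\lambda$.

The function $\mathcal E$ is now a sum over the coordinates. On the support of $\phi$ we have $y_{x_i}=0$ for $i\ge3$. On the supports of the $Y_I$ we have $t\phi_{x_1}\le0$, and on those of level $j\le k$ we have $\phi_{x_1}=\phi_{x_2}=0$. Hence

$$\mathcal E(\nabla y,t\nabla\phi)\le C(|t\nabla\phi|^2+|t\nabla\phi|^p)+e,$$

where $e$ is carried by the levels $j>k$. Put $\Lambda=2^kk^{-m}$. At points of level $j$ where $\nabla y=(\pm M_j,0,\dots,0)$, (3.13) and (3.11) give $e\le Ch_j|t|\Lambda$. The remaining points of level $j$ in the support of $\phi$ have measure at most $C4^{-j}j^{-2}/h_j$, and there (1.3) gives $e\le Ch_jt^2\Lambda^2$. With (3.5),

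$$t^{-2}\int e\le C_\delta\Big(\frac{4^{-k}k^{2m+2}\Lambda}{|t|}+4^{-k}\Lambda^2\Big)\le\frac{C_\delta}k\to0 .$$

By (3.11), $\int|\nabla\phi|^2\le C\lambda^2$ and

$$|t|^{p-2}\int|\nabla\phi|^p\le Ck^{3(p-2)-m}\to0 .$$

So $\liminf_{t\uparrow0}R(t)\ge\lambda-C\lambda^2$, with $C$ independent of $\delta$. Fix $\lambda$ to make this positive, and then take $\delta$ small in Step 2. ∎
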